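# Voting and Relative Rank in Adaptive Active Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive automata learning infers a Mealy machine with the help of reference models. For a system with $n$ states and $k$ inputs, references with $o$ states in total, and counterexamples of length at most $m$, the algorithm $AL^{\#}$ of Kruger, Junges and Rot uses $O(kn^2+kno+no^2+n\log m)$ output queries and $n-1$ equivalence queries. We improve both bounds with a deterministic polynomial-time learner. It uses $O(kn^2+n\nu+n\log m)$ output queries, where $\nu\le o$ is at most the size of the largest single reference. It uses $\min\{n-1,O(d\log o)\}$ equivalence queries, where $d$ measures the part of the system that is absent from the references. A second learner needs only $r\le n-1$ equivalence queries, where $r$ is the rank of the system modulo the references. Lower bounds show that the trade-off between the two learners is unavoidable.

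## 1 Introduction

*Active automata learning* constructs a model of a system under learning (SUL) from output queries (OQs) and equivalence queries (EQs) [2]. Without prior knowledge, the $L^{\#}$ algorithm needs $O(kn^2+n\log m)$ OQs and at most $n-1$ EQs [18]. An *adaptive* learner also receives reference models, such as earlier releases of the SUL or other implementations of its protocol [9].

Kruger, Junges and Rot [12] introduced $AL^{\#}$, which matches states of the SUL with states of several references. Their main theorem [12, Sec. 6] bounds its cost by

$$O(kn^2+kno+no^2+n\log m)\ \text{ OQs}\qquad\text{and}\qquad n-1\ \text{ EQs}.$$

Although $AL^{\#}$ performs very well experimentally, this guarantee is weaker than that of $L^{\#}$. It grows quadratically with the number of references, and it does not improve when the references are good.

We give new learners that address both points. Call a state of the SUL *novel* if it is not equivalent to any reference state. Let $d\le n$ count the initial state together with the successors of novel states. Let $r\le n-1$ be the relative rank (Def. 6.1), which is at most the number of novel states, and put $s=r+o+1$. The learners are not told $n$, $d$ or $r$.

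| Learner | OQs, up to a constant factor | EQs, at most |
|---|---|---|
| $L^{\#}$ [18] | $kn^2+n\log m$ | $n-1$ |
| $AL^{\#}$ [12] | $kn^2+kno+no^2+n\log m$ | $n-1$ |
| **Theorem 5.1** | $kn^2+n\nu+n\log m$ | $\min\{n-1,\ 10d\lceil\log o\rceil\}$ |
| Theorem 4.3 | $kd^2+d\nu\log o+d\log m$ | $2d\lceil\log o\rceil$ |
| Theorem 6.5(a) | $(n+k(r+1))s+r\log m$ | $r$ |
| Theorem 6.5(b) | $(k+\log n)(r+1)s+r\log m$, expected | $r$ |

*Contributions.* Our main result, Theorem 5.1, replaces $kno+no^2$ by $n\nu$ and also sharpens the EQ bound. Thus any number of references of size $O(n)$ can be used within the OQ bound of $L^{\#}$. The key step is a polynomial-time form of majority voting with small Mealy machines as hypotheses. Next, we show that $r$ EQs suffice without exceeding the OQ bound of $AL^{\#}$. Finally, we prove lower bounds for both regimes.

*Related work.* Adaptive learning originates in [9], and [7,8] develop the reuse of access and separating sequences. Since [12], $AL^{\#}$ has been adapted to systems with persistent errors [13] and combined with fingerprinting [14]. In the latter, each separating sequence is guaranteed to eliminate one reference.

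Majority voting is the halving algorithm [16]. Querying words on which the vote is close comes from Bshouty et al. [5], and certificates allow restricted hypothesis classes [10,6]. These general methods bound queries but not running time. Our efficient version relaxes Angluin's result that a known state cover makes EQs unnecessary [1].

Sec. 6 builds on multiplicity automata learning [4], whose hypotheses are weighted automata. We work modulo the references and pose only Mealy machines. Interleaved systems, our example there, are also studied in [15]. We use the counterexample search of Rivest and Schapire [17] throughout. Trade-offs and lower bounds without references appear in [3,11], and our lower bound uses the classical device of combination locks.

## 2 Overview

Suppose first that the SUL is equivalent to an unknown reference state.

*Cost of matching.* A separating sequence for two candidate states eliminates at least one of them, and sometimes only one. Matching by separating sequences may therefore take $\Omega(o)$ OQs, even if every reference is small.

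*Voting and its limits.* A counterexample to the majority vote of the candidates eliminates half of them. However, the obvious machine for this vote is the product of all candidates, which can be exponentially large. If we pose a smaller machine, the teacher may return a word on which the majority was already right.

*Approximate state covers.* We greedily collect access sequences that reach a new state in at least half of the candidates. At most $2\nu$ sequences are collected, and we build a hypothesis on them from votes. A counterexample either contradicts the vote or exposes a one-input extension that the vote separates from all collected sequences. In most candidates, this extension reaches no new state. Hence at most $4\nu$ OQs halve the candidate set, whatever their answers.

*Linear matching.* An SUL that runs several references side by side may have only novel states. Its states are nevertheless *sums* of reference states. Matching with linear combinations detects this.

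*Outline.* Sec. 3 fixes notation. Sec. 4 develops voting, and Sec. 5 combines it with $L^{\#}$. Sec. 6 treats relative rank and Sec. 7 gives lower bounds. The proofs are in the appendix.

## 3 Preliminaries

Mealy machines are deterministic and complete over an input set $I$ of size $k$, with transition function $\delta$. For a state $q$ and $w\in I^+$, let $[\![q]\!](w)$ be the last output produced on $w$ from $q$. States $p,q$ are *equivalent* if $[\![p]\!]=[\![q]\!]$. For a machine $\mathcal H$, we write $[\![\mathcal H]\!]$ for the function of its initial state. We read $\log x$ as $\max\{1,\log_2x\}$.

The SUL $\mathcal S$ is minimal and has $n$ states. For $a\in I^*$, put $f_a(w)=[\![\mathcal S]\!](aw)$. An OQ returns the outputs of $\mathcal S$ on a word, so one OQ determines $f_a(w)$. An EQ accepts a Mealy machine equivalent to $\mathcal S$, and otherwise returns a counterexample of length at most $m$. As in [12], **EQ bounds count the EQs that return a counterexample**. With one OQ, we truncate each counterexample so that the last outputs differ.

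We restrict the references to $I$ and complete missing inputs by self-loops with output $0$. We then take their disjoint union and merge equivalent states. The result $\mathcal R$ has state set $Q^{\mathcal R}$ of size $o$. Let $\nu$ be the largest number of states reachable from one state of $\mathcal R$. It is at most the size of the largest reference. Secs. 4 and 5 assume $o\ge1$.

**Definition 3.1.** A state of $\mathcal S$ is *novel* if it is equivalent to no state of $\mathcal R$. We write $d$ for the number of states of $\mathcal S$ that are initial or are immediate successors of a novel state.

With $u$ novel states, we have $d\le\min\{n,ku+1\}$.

For $w=i_1\cdots i_{|w|}$, write $w_{>j}=i_{j+1}\cdots i_{|w|}$.

**Lemma 3.2** (after [17]). *Let $a_0=\varepsilon,a_1,\dots,a_j$ be words with $j<|w|$ and $f_{a_j}(w_{>j})\ne f_\varepsilon(w)$. Then $O(\log|w|)$ OQs find $h<j$ such that $f_{a_hi_{h+1}}(e)\ne f_{a_{h+1}}(e)$ for $e=w_{>h+1}$.*

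Indeed, the sequence $h\mapsto f_{a_h}(w_{>h})$ has different end values, so binary search finds two different neighbours.

We use one result without proof. Against any teacher, $L^{\#}$ learns $\mathcal S$ in polynomial time with $O(kn^2+n\log m)$ OQs and at most $n-1$ EQs, and its hypotheses have at most $n$ states [18].

## 4 State Matching by Voting

Fix an integer $\ell\ge1$ and put $t=\max\{2,\lceil o^{1/\ell}\rceil\}$. We first match a single state and then learn the whole SUL.

### 4.1 Matchers

The *matcher* for a word $x$ keeps a candidate set $C$, initially $Q^{\mathcal R}$. As soon as $C$ is empty, it *rejects* $x$ and stops.

To *test* $w\in I^+$, it checks whether all $p\in C$ have the same value $[\![p]\!](w)$. If so, it does nothing. Otherwise it queries $f_x(w)$ and deletes the candidates that disagree.

The matcher works in rounds, and $C_0$ denotes $C$ at the start of the current round. Within a round, $\mathsf{vote}(w)$ is fixed when it is first needed:

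- If more than $(1-1/t)|C|$ candidates share a value on $w$, then $\mathsf{vote}(w)$ is that value.
- Otherwise $w$ is *contested*. The matcher tests $w$ and sets $\mathsf{vote}(w)=f_x(w)$.

Every round starts with covering and folding.

**Rule (C): Covering.** Start with $A=\{\varepsilon\}$. A word $b$ is *fresh* for $p$ if $\delta(p,b)\ne\delta(p,a)$ for all $a\in A$. While some $b\in AI$ is fresh for at least $|C_0|/t$ states of $C_0$, add $b$ to $A$.

**Rule (F): Folding.** Start with $W=I$. Write $a\equiv a'$ if $\mathsf{vote}(ae)=\mathsf{vote}(a'e)$ for all $e\in W$. While there are $a\equiv a'$ in $A$, $i\in I$ and $e\in W$ with $\mathsf{vote}(aie)\ne\mathsf{vote}(a'ie)$, add $ie$ to $W$.

A word $b\in AI$ is *isolated* if $b\not\equiv a$ for all $a\in A$. If there is one, apply (El). Otherwise, *propose* the following machine $\mathcal G$ and wait. Its states are the $\equiv$-classes of $A$, and the class of $\varepsilon$ is initial. On input $i$, the class of $a$ outputs $\mathsf{vote}(ai)$ and moves to $\{a'\in A\mid a'\equiv ai\}$.

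**Rule (R): Refutation.** Suppose the matcher receives $w$ with $y:=[\![\mathcal G]\!](w)\ne f_x(w)$. If $\mathsf{vote}(w)=y$, delete all candidates with value $y$ on $w$ and end the round.

Otherwise, let $K_j\subseteq A$ be the state of $\mathcal G$ after $j$ inputs of $w$. Take the largest $j<|w|$ such that $\mathsf{vote}(aw_{>j})\ne y$ for some $a\in K_j$. Add $w_{>j+1}$ to $W$. This isolates $ai_{j+1}$, and we apply (El).

**Rule (El): Elimination.** Let $b$ be isolated. For each $a\in A$, choose $e\in W$ with $\mathsf{vote}(be)\ne\mathsf{vote}(ae)$, and test both $be$ and $ae$. End the round.

**Example 4.1.** Let $C_0$ consist of four locks with keys $00,01,10,11$. A lock outputs $1$ on completing its key and $0$ otherwise. It enters a sink after the key or after a wrong input. For $t=2$, covering can give $A=\{\varepsilon,0,1\}$. All votes are $0$, so the matcher proposes the constant machine without any OQ. If $f_x$ is one of the locks, a single refutation identifies it.

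**Lemma 4.2.** *The matcher for $x$ is well defined and runs in polynomial time. Moreover:*

1. *It rejects $x$ only if $x$ reaches a novel state.*
2. *Its proposals have at most $t\nu$ states, and at most $\min\{\ell,o\}$ of them are refuted.*
3. *It poses at most $\min\{o,\ 2\ell t\nu+t\ln o+1\}$ OQs.*

### 4.2 The Voting Learner

As in $L^{\#}$, the learner keeps a *basis* $B$ of words, initially $\{\varepsilon\}$, and an observed separating sequence for each pair of them. Every $b\in B$ has a matcher, which runs until it rejects or proposes a machine $\mathcal G_b$. Rejected basis words are called *open*. The *frontier* consists of the words $bi\notin B$ with $b$ open and $i\in I$.

**Rule (Id): Identification.** Query $f_b(i)$ once for each open $b$ and each $i\in I$. If a frontier word has been separated from neither of two basis words, query it on their separating sequence. If it has been separated from all basis words, *promote* it to $B$ and start its matcher. Repeat until each frontier word has exactly one remaining basis word, its *representative*. Basis words represent themselves.

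**Rule (Eq): Equivalence.** The hypothesis consists of the open words and a disjoint copy of $\mathcal G_b$ for every other $b\in B$, where $b$ names the initial state of that copy. The initial state is $\varepsilon$. On input $i$, an open word $b$ outputs $f_b(i)$ and moves to the representative of $bi$.

Given a counterexample $w$, follow its run through basis words $b_0=\varepsilon,b_1,\dots,b_j$. Stop as soon as $b_j$ is not open or $j=|w|-1$. If $f_{b_j}(w_{>j})=f_\varepsilon(w)$, hand $w_{>j}$ to the matcher of $b_j$ as a refutation. Otherwise, use Lemma 3.2 to separate a frontier word from its representative.

The *voting learner* alternates (Id) and (Eq).

**Theorem 4.3.** *For every $\ell\ge1$, the voting learner learns $\mathcal S$ in deterministic polynomial time with fewer than $(\ell+1)d$ EQs and*

$$O\big(kd^2+d\log m+d\min\{o,\ o^{1/\ell}(\ell\nu+\log o)\}\big)\ \text{ OQs}.$$

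*For $\ell=\lceil\log o\rceil$, this is $O(kd^2+d\nu\log o+d\log m)$ OQs.*

## 5 $L^{\#}$ with Voting

If $d$ is large, voting alone may need more than $n-1$ EQs. We therefore run it alongside $L^{\#}$, with $\ell=\lceil\log o\rceil$ and hence $t=2$. The OQs of both are forwarded to the teacher. We always advance $L^{\#}$ first, until it has a pending hypothesis $\mathcal H$.

**Rule (Cmp): Comparison.** Suppose the voting learner has a pending hypothesis $\mathcal H'$. If $\mathcal H$ and $\mathcal H'$ are inequivalent, query a shortest word separating them. Hand it as a counterexample to a learner that is wrong on it. If they are equivalent, pose an EQ for $\mathcal H$ and hand any counterexample to both.

**Rule (P): Pacing.** A *step* is an OQ posed by a matcher or a refutation handed to a matcher. After every $\nu$-th step, interrupt the voting learner and pose an EQ for $\mathcal H$. Hand any counterexample to $L^{\#}$ and resume.

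The algorithm stops when an EQ is accepted.

**Theorem 5.1.** *For every SUL and every collection of references, $L^{\#}$ with voting learns the SUL in deterministic polynomial time with*

$$O(kn^2+n\nu+n\log m)\ \text{ OQs}\qquad\text{and at most}\qquad\min\{n-1,\ 10d\lceil\log o\rceil\}\ \text{ EQs}.$$

*Every hypothesis submitted to the teacher has at most $n$ states.*

If a bound $N\ge n$ is known, we may first delete all reference states that reach more than $N$ states. None of them is equivalent to a state of $\mathcal S$, and the remaining states are closed under transitions. This leaves $d$ unchanged and ensures $\nu\le N$. The OQ bound then does not depend on the references at all.

## 6 Learning with Relative Rank

We now remove the factor $\log o$ from the EQ bound, at an OQ cost linear in $o$. Identify the outputs with distinct elements of a field $\mathbb F$. Any such encoding will do, and field operations have unit cost. Let $V\subseteq\mathbb F^{I^+}$ be the span of $\{[\![p]\!]\mid p\in Q^{\mathcal R}\}$. It is closed under the maps $(\partial_ig)(w)=g(iw)$.

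**Definition 6.1.** The *relative rank* of $\mathcal S$ is

$$r=\dim\big(V+\operatorname{span}\{f_a-f_\varepsilon\mid a\in I^*\}\big)-\dim V.$$

There are only $n-1$ nonzero differences, so $r\le n-1$. Only novel states can be nonzero modulo $V$, so $r$ is also at most the number of novel states. Recall that $s=r+o+1$.

**Example 6.2.** Let $\mathcal S$ interleave several references and one unknown component with $n'$ states, all over disjoint alphabets. The function of each state of $\mathcal S$ is the sum of the functions of its components, so $r\le n'-1$. In particular, let $\mathcal S$ interleave $c\ge2$ references, each with one input that outputs and flips a private bit. Then all $n=2^c$ states are novel, whereas $k=c$, $o=2c$ and $r=0$.

### 6.1 Linear Matching

The learner keeps finite sets $B\subseteq I^*$ and $E\subseteq I^+$, with $\varepsilon\in B$. Put $U=V+\operatorname{span}\{f_b-f_\varepsilon\mid b\in B\}$. The invariant is

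$$\dim U=\dim V+|B|-1,\quad\text{and restriction to }E\text{ is a bijection }U\to\mathbb F^E.\tag{1}$$

Initially $B=\{\varepsilon\}$, and $E$ is computed from $\mathcal R$ without queries.

Write $\mathsf{row}(a)=f_a|_E$. For $x\in\mathbb F^E$, let $g_x$ be the unique function in $f_\varepsilon+U$ whose restriction is $x$. It has the form

$$g_x=v+\sum_{b\in B}c_bf_b,\qquad v\in V,\quad\sum_{b\in B}c_b=1.\tag{2}$$

Define $\mathsf{next}(x,i)=(\partial_ig_x)|_E$ and $\mathsf{out}(x,i)=g_x(i)$. The learner keeps a *table* of $\mathsf{row}(b)$, $\mathsf{row}(bi)$ and $f_b(i)$ for $b\in B$ and $i\in I$. From the table and $\mathcal R$, linear algebra yields (2), $\mathsf{next}$ and $\mathsf{out}$ without further queries.

**Rule (LP): Linear promotion.** A *witness* is a pair $(a,e)$ with $f_a(e)\ne g_{\mathsf{row}(a)}(e)$. Given a witness, add $a$ to $B$ and $e$ to $E$, and complete the table.

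**Lemma 6.3.** *Invariant (1) can be established in polynomial time and is preserved by (LP). Hence (LP) is applied at most $r$ times, and $|E|<s$.*

If $\mathsf{row}(ai)$ and $\mathsf{next}(\mathsf{row}(a),i)$ differ at some $e\in E$, then $(a,ie)$ is a witness by definition. We call this a *misprediction*.

A *hypothesis* is a finite set $X\subseteq\mathbb F^E$ that contains $x_0=\mathsf{row}(\varepsilon)$ and is closed under $\mathsf{next}$. It is a Mealy machine with initial state $x_0$ and outputs $\mathsf{out}$. Each state $x$ carries a word $a_x$, where $a_{x_0}=\varepsilon$. We call $x$ *faithful* if $\mathsf{row}(a_x)=x$.

**Lemma 6.4.** *Given a counterexample to a hypothesis, $O(s+\log m)$ OQs produce a witness or an unfaithful state.*

### 6.2 Building Hypotheses

The part of $\mathbb F^E$ reachable from $x_0$ may be far larger than $\mathcal S$. Each of the following two rules prevents this growth, and repeating either one gives a learner. Whenever a witness is found, (LP) is applied.

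**Rule (DE): Deterministic exploration.** Keep a set $P$ of words, initially $\{\varepsilon\}$, together with their current rows. If $\mathsf{next}(\mathsf{row}(a),i)\notin\mathsf{row}(P)$ for some $a\in P$ and $i\in I$, query $\mathsf{row}(ai)$. Unless this is a misprediction, add $ai$ to $P$. If there are no such $a$ and $i$, pose the hypothesis $\mathsf{row}(P)$, labelled by $P$. Apply Lemma 6.4 to any counterexample.

**Rule (RE): Randomized exploration.** Keep a limit $L$, initially $1$. Explore breadth-first from $x_0$ under $\mathsf{next}$, labelling each vector by its path in the search tree.

- If at most $L$ vectors are reachable, pose them as a hypothesis. Apply Lemma 6.4 to any counterexample.
- Otherwise, choose $x$ uniformly among the first $L$ vectors and query $\mathsf{row}(a_x)$. If $x$ is faithful, double $L$.

Whenever an unfaithful vector is found, use binary search on its tree path to find a faithful vector with an unfaithful child. This is a misprediction.

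**Theorem 6.5.** *Both learners learn $\mathcal S$ with at most $r$ EQs.*

*(a) With (DE), the learner uses $O((n+k(r+1))s+r\log m)$ OQs, polynomial time, and hypotheses with at most $n$ states.*

*(b) With (RE), it uses $O((k+\log n)(r+1)s+r\log m)$ OQs and polynomial time, both in expectation.*

Since $r<n$, the bound in (a) is always $O(kn^2+kno+n\log m)$. So (a) also strengthens the theorem of [12] for every SUL. If $r=0$, no counterexample is needed. This covers the case, treated in [12, Sec. 5], of a reference with a different initial state. For the $2^c$-state SUL of Example 6.2, part (b) uses $O(c^2)$ expected OQs.

## 7 Lower Bounds

The learners in this section may be randomized and may use unlimited time and hypothesis size. They must always return a correct machine.

**Theorem 7.1.** *Let $k\ge2$ and $u,h,\ell\ge1$. Put $T=2^h$ and $N=(k-1)u+1$. There are a reference with $o=2T^\ell-1$ and $\nu=h\ell+1$, and a family of SULs with at most $u$ novel states each, with the following property. Every learner that always uses at most $J$ EQs on this family needs, for some member and some teacher, at least*

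$$\tfrac12\big(N\ell(T-1)-JT\big)$$

*OQs in expectation.*

**Corollary 7.2.**

*(a) For this reference, put $D=ku+1$. Learning all SULs with $d\le D$ using at most $\ell D/8$ EQs requires $\Omega(\ell D\,o^{1/\ell})$ OQs.*

*(b) Let $k\ge3$, $r\ge1$ and $\max\{o,\lfloor r/4\rfloor\}\ge7$. Suppose a learner uses at most $r$ EQs whenever the reference has at most $o$ states and the relative rank is at most $r$. Then it needs $\Omega(kr(r+o))$ OQs on some such instance.*

By (a), the factor $o^{1/\ell}$ in Theorem 4.3 is necessary up to a constant in the exponent. In particular, $O(d)$ EQs cannot be combined with a number of OQs polynomial in $k$, $n$ and $\nu$. By (b), the term $kr(r+o)$ in both parts of Theorem 6.5 is necessary.

## 8 Conclusion

The overhead $kno+no^2$ in the bound for $AL^{\#}$ can be reduced to $n\nu$, while the number of EQs falls to $O(d\log o)$ whenever that is below $n-1$. With an overhead linear in $o$, the relative rank bounds the number of EQs. These results concern worst-case query counts of new algorithms. We have not evaluated them experimentally.

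**Future work.** We do not know whether the term $n\nu$ is necessary for polynomial-time learners that have no bound on $n$. Also, a single changed transition can make every state novel, and then Theorem 5.1 guarantees only $n-1$ EQs. It would be useful to extend voting to the approximate matching of [12].

## References

1. D. Angluin. A note on the number of queries needed to identify regular languages. *Inf. Control* 51, 1981.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75, 1987.
3. J. L. Balcázar, J. Díaz, R. Gavaldà, O. Watanabe. The query complexity of learning DFA. *New Gener. Comput.* 12, 1994.
4. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM* 47, 2000.
5. N. H. Bshouty, S. A. Goldman, T. R. Hancock, S. Matar. Asking questions to minimize errors. *COLT*, 1993.
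6. H. Chase, J. Freitag. Bounds in query learning. arXiv:1904.10122, 2019.
7. C. D. N. Damasceno, M. R. Mousavi, A. Simão. Learning to reuse: Adaptive model learning for evolving systems. *IFM*, 2019.
8. T. Ferreira, G. van Heerdt, A. Silva. Tree-based adaptive model learning. LNCS 13560, 2022.
9. A. Groce, D. Peled, M. Yannakakis. Adaptive model checking. *Log. J. IGPL* 14, 2006.
10. L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins. How many queries are needed to learn? *J. ACM* 43, 1996.
11. L. Kruger, B. Garhewal, F. Vaandrager. Lower bounds for active automata learning. *ICGI*, PMLR 217, 2023.
12. L. Kruger, S. Junges, J. Rot. State matching and multiple references in adaptive active automata learning. arXiv:2406.19714, 2024.
13. L. Kruger, S. Junges, J. Rot. Error-awareness accelerates active automata learning. arXiv:2602.21674, 2026.
14. L. Kruger, P. Kobialka, A. Pferscher, E. B. Johnsen, S. Junges, J. Rot. Incremental fingerprinting in an open world. arXiv:2601.21680, 2026.
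15. F. Labbaf, J. F. Groote, H. Hojjat, M. R. Mousavi. Compositional learning for interleaving parallel automata. *FoSSaCS*, 2023.
16. N. Littlestone. Learning quickly when irrelevant attributes abound. *Mach. Learn.* 2, 1988.
17. R. L. Rivest, R. E. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.* 103, 1993.
18. F. Vaandrager, B. Garhewal, J. Rot, T. Wißmann. A new approach for active automata learning based on apartness. *TACAS*, 2022.

## A Proofs of Section 4

### Proof of Lemma 4.2

*Soundness.* A candidate is deleted only if it differs from $f_x$ on some word. This proves item 1.

*Covering.* Consider $\sum_{p\in C_0}|\{\delta(p,a)\mid a\in A\}|$. This sum starts at $|C_0|$ and never exceeds $\nu|C_0|$. Each addition to $A$ increases it by at least $|C_0|/t$. Therefore $|A|\le1+t(\nu-1)\le t\nu$.

*Folding.* Each addition to $W$ splits a class of $A$, so there are fewer than $|A|$ additions. Afterwards, $a\equiv a'$ implies $ai\equiv a'i$ for $a,a'\in A$. It also implies $\mathsf{vote}(ai)=\mathsf{vote}(a'i)$, because $I\subseteq W$. Hence $\mathcal G$ is well defined if no word is isolated.

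*Refutation.* Suppose $\mathsf{vote}(w)\ne y$. The index $0$ satisfies the condition of (R), with $a=\varepsilon$. The index $|w|-1$ does not, by the definition of the outputs of $\mathcal G$. So $j$ exists and $e=w_{>j+1}$ is nonempty. Put $b=ai_{j+1}$. By maximality of $j$,

$$\mathsf{vote}(be)\ne y=\mathsf{vote}(a'e)\qquad\text{for all }a'\in K_{j+1}.$$

For $a'\in A\setminus K_{j+1}$ we already have $b\not\equiv a'$, by the definition of the transitions of $\mathcal G$. Adding $e$ to $W$ therefore isolates $b$.

*Progress.* The set $C$ only shrinks, so the definition of the vote gives:

$(\ast)$ Once $\mathsf{vote}(w)$ is fixed, fewer than $|C_0|/t$ remaining candidates disagree with it.

We claim that every completed round ends with $|C|<|C_0|/t$. If it ends in the first case of (R), all remaining candidates disagree with $\mathsf{vote}(w)$, and $(\ast)$ applies. Otherwise it ends with (El), after which the remaining candidates are unanimous on each tested word. There are two cases.

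- On some tested word, their common value differs from the vote. Then $(\ast)$ applies.
- They agree with the vote on all tested words. Then each $p\in C$ satisfies $[\![p]\!](be)\ne[\![p]\!](ae)$ for every $a\in A$ and its chosen suffix $e$. So $b$ is fresh for every $p\in C$. Since $b\in AI$ and covering has stopped, $b$ is fresh for fewer than $|C_0|/t$ states of $C_0$.

This proves the claim. As $t^\ell\ge o$, the set $C$ is empty after at most $\min\{\ell,o\}$ completed rounds. Each round makes at most one proposal, which proves item 2.

*Cost.* Every OQ of the matcher deletes a candidate, so there are at most $o$. Elimination uses at most $2t\nu$ OQs in each of at most $\ell$ rounds. A contested word leaves at most a fraction $1-1/t$ of $C$, so there are at most $t\ln o+1$ contested words in total. This proves item 3.

Finally, $t\le\max\{2,o\}$. All sets and words above thus have size polynomial in $k$, $o$, $|x|$ and the lengths of the refutations. Each vote is computed by running at most $o$ candidates. ∎

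### Proof of Theorem 4.3

By Lemma 4.2, open words reach novel states. Each basis word is $\varepsilon$ or extends an open word by one input. Different basis words reach different states, so $|B|\le d$.

We show that every counterexample causes a refutation or a promotion.

- Suppose $f_{b_j}(w_{>j})=f_\varepsilon(w)$. This value differs from the last output of the hypothesis on $w$. If $b_j$ were open, then $j=|w|-1$ and that output would be $f_{b_j}(w_{>j})$. So $b_j$ is not open, and $w_{>j}$ refutes $\mathcal G_{b_j}$.
- Otherwise, Lemma 3.2 separates some $b_hi_{h+1}$, with $b_h$ open, from its representative $b_{h+1}$. Basis words represent themselves, so this is a frontier word. It is now separated from all of $B$ and is promoted.

There are at most $d-1$ promotions and $d\min\{\ell,o\}$ refutations. Hence the learner terminates after fewer than $(\ell+1)d$ counterexamples.

At most $kd$ words ever enter the frontier. Each separating query of (Id) excludes a basis word for one of them, so (Id) uses $O(kd^2)$ OQs. Lemma 3.2 is used at most $d-1$ times. Apart from that, (Eq) uses $O(1)$ OQs per counterexample. Adding the cost of at most $d$ matchers, and using $t\le2o^{1/\ell}$, gives the stated bound. Hypotheses have at most $dt\nu$ states, and all operations take polynomial time. ∎

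## B Proofs of Section 5

### Proof of Theorem 5.1

Both learners receive only correct outputs and valid counterexamples. Their hypotheses have at most $n$ and $2d\nu$ states, respectively. A search in the product machine therefore implements (Cmp) in polynomial time. All counterexamples have length at most $m'=\max\{m,2nd\nu\}$, and

$$n\log m'=O(n\log m+n^2+n\nu).$$

Every application of (Cmp) stops the algorithm or supplies a counterexample to one of the learners. So the algorithm terminates, in polynomial time. Only hypotheses of $L^{\#}$ are submitted to the teacher.

*Equivalence queries.* Every counterexample from the teacher is handed to $L^{\#}$, so there are at most $n-1$. Those obtained in (Cmp) are also handed to the voting learner, so there are fewer than $(\ell+1)d\le2\ell d$ of them. By Lemma 4.2 with $t=2$, each matcher accounts for at most

$$4\ell\nu+2\ln o+1+\ell\le8\ell\nu$$

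steps. Thus (P) is applied at most $8\ell d$ times. The total is at most $10d\lceil\log o\rceil$.

*Output queries.* At most $n$ EQs are posed, including the accepted one. By (P), at most $n\nu$ steps occur. The matchers therefore pose at most $n\nu$ OQs, and the voting learner receives $O(d+n\nu)$ counterexamples. By the proof of Theorem 4.3, its other OQs number $O(kd^2+d\log m'+n\nu)$.

Each OQ of (Cmp) supplies a counterexample to one of the learners, so there are $O(n\nu)$ of these. Finally, $L^{\#}$ poses $O(kn^2+n\log m')$ OQs. Since $d\le n$, the sum is $O(kn^2+n\nu+n\log m)$. ∎

## C Proofs of Section 6

### Proof of Lemma 6.3

For $e\in I^+$, consider the column $([\![p]\!](e))_{p\in Q^{\mathcal R}}$. For fixed $i$, the column of $ie$ is a linear function of the column of $e$. Start from the single inputs and repeatedly prepend inputs to the words kept so far. Keep a word only if its column is independent of those already kept. In polynomial time, this yields a set $E$ whose columns form a basis of the span of all columns. Thus (1) holds for $B=\{\varepsilon\}$.

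Let $(a,e)$ be a witness and put $\Delta=f_a-g_{\mathsf{row}(a)}$. Then $\Delta$ vanishes on $E$ but not at $e$. Hence $e\notin E$, and $\Delta\notin U$ by (1). Adding $a$ to $B$ replaces $U$ by $U\oplus\mathbb F\Delta$.

Suppose $g+c\Delta$, with $g\in U$, vanishes on $E\cup\{e\}$. Restricting to $E$ gives $g=0$, and evaluating at $e$ then gives $c=0$. So the new restriction map is injective, and it is bijective by dimension.

Finally, $\dim U\le\dim V+r$. This gives $|B|\le r+1$ and $|E|\le o+r$. ∎

### Proof of Lemma 6.4

Let $w$ be the counterexample, let $i'$ be its last input, and let $z$ be the hypothesis state just before that input. If $f_{a_z}(i')\ne\mathsf{out}(z,i')$, query $\mathsf{row}(a_z)$. Either $z$ is unfaithful or $(a_z,i')$ is a witness.

Otherwise $f_{a_z}(i')\ne f_\varepsilon(w)$. Apply Lemma 3.2 to the labels along the run. We obtain a state $x$, an input $i$, the state $y=\mathsf{next}(x,i)$ and a suffix $e$ with

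$$f_{a_x}(ie)\ne f_{a_y}(e).\tag{3}$$

Query the rows of $a_x$ and $a_y$, and stop if $x$ or $y$ is unfaithful. Then query $f_b(e)$ and $f_b(ie)$ for all $b\in B$. These $O(s)$ queries determine which of the pairs $(a_x,ie)$, $(a_y,e)$ and $(bi,e)$, for $b\in B$, are witnesses.

Suppose that none is. Write $g_x$ as in (2) and put

$$g=\partial_iv+\sum_{b\in B}c_b\,g_{\mathsf{row}(bi)}.$$

Since $\partial_iv\in V$ and $\sum_bc_b=1$, we have $g\in f_\varepsilon+U$. Its restriction to $E$ is $\mathsf{next}(x,i)=y$, so $g=g_y$. No $(bi,e)$ is a witness, so $g(e)=g_x(ie)$. Therefore

$$f_{a_x}(ie)=g_x(ie)=g_y(e)=f_{a_y}(e),$$

which contradicts (3). ∎

### Proof of Theorem 6.5

Under (DE), all hypothesis states are faithful. Under (RE), the root is faithful, so the binary search turns every unfaithful vector into a witness. In both cases, each counterexample leads to an application of (LP). Hence there are at most $r$ counterexamples. The table costs $O(k(r+1)s)$ OQs in total, and all uses of Lemma 6.4 cost $O(rs+r\log m)$.

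(a) The words of $P$ have different rows, and enlarging $E$ preserves this. Thus $|P|\le n$, and maintaining their rows costs at most $ns$ OQs. Every other row queried during exploration gives a witness, so these rows cost at most $rs$. This proves termination and the OQ bound.

(b) Call each random choice a *trial*. The SUL has at most $n$ different rows, so at most $n$ of the explored vectors are faithful. Given any history, a trial therefore doubles $L$ with probability at most $n/L$.

A trial that does not double $L$ yields a witness. So at most $r+1\le n$ trials occur at each value of $L$. Conditional on reaching $L=2^j$, the limit is thus ever doubled again with probability at most $n^2/2^j$. Let $L^*$ be the supremum of $L$ over the run, and let $j_0=\lceil2\log_2n\rceil$. Then for all $h\ge0$,

$$\Pr[L^*\ge2^{j_0+h}]\le\prod_{j=0}^{h-1}2^{-j}=2^{-h(h-1)/2}.$$

Consequently $L^*$ is finite almost surely, $\mathbb E[\log L^*]=O(\log n)$, and $\mathbb E[(L^*)^c]=O(n^{2c})$ for every constant $c$.

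There are at most $r+\log L^*$ trials, each costing at most $s$ OQs. There are at most $r$ searches along tree paths, each costing $O(s\log L^*)$ OQs. Taking expectations gives the OQ bound.

*Time.* A new word of $B$ is a state label or extends an earlier word of $B$ by one input. A new word of $E$ is a suffix of a counterexample or prepends one input to an earlier word of $E$. Labels have length at most $n$ in (a) and at most $L^*$ in (b). The running time is therefore polynomial in $k,n,o,m$ and, in (b), in $L^*$. The moment bound above completes the proof. ∎

## D Proofs of Section 7

### Proof of Theorem 7.1

*Construction.* Let $0,1\in I$. The reference states are the binary words of length at most $h\ell$. On input $i$, the state $iz$ moves to $z$. It outputs $1$ if $h$ divides $|z|$, and $0$ otherwise. All other transitions lead to the sink $\varepsilon$ with output $0$. For $z\ne z'$ with $|z|\ge|z'|$, the input word $z$ separates these two states. Thus $o=2T^\ell-1$ and $\nu=h\ell+1$.

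Fix a tree with $u$ inner nodes, each with one child per input. It has $N$ leaves. All its transitions output $0$. An SUL is obtained by replacing each leaf with a reference state of length $h\ell$, viewed as $\ell$ *blocks* from $\{0,1\}^h$. Only inner nodes can be novel, and different choices give inequivalent SULs. Choose all $N\ell$ blocks independently and uniformly.

*The teacher.* For each block $\beta$, keep the set $Z_\beta$ of values that are still possible. The teacher inspects a block only if $|Z_\beta|\ge2$, and only in two ways. A *guess* checks whether the block equals a chosen $z\in Z_\beta$. A *disclosure* reads the block. Conditional on the learner's coins and all results so far, the blocks remain independent and uniform on their sets $Z_\beta$.

To answer an OQ, follow it through the tree. If it reaches a leaf, compare successive groups of $h$ inputs with that leaf's blocks, guessing whenever the result is not yet determined. A mismatching group and everything after it produce only zeros, and so does an incomplete last group. An OQ therefore causes at most one wrong guess.

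To answer an EQ for $\mathcal H$, process the undetermined blocks leaf by leaf, from left to right. For the current block $\beta$, let $x$ be the word leading through the tree and the preceding blocks, which are known. Guess some $z\in Z_\beta$ with $[\![\mathcal H]\!](xz)=1$ if there is one, and any $z\in Z_\beta$ otherwise.

If the guess is right, continue with the next block. If it is wrong, disclose the true value $z^*$. Then $f_\varepsilon(xz)=0$ and $f_\varepsilon(xz^*)=1$. By the choice of $z$, one of these two words is a counterexample, and the teacher returns it. If no undetermined block remains, the SUL is known and the teacher answers truthfully.

Let $Y$ be the number of OQs. There are at most $Y+J$ wrong guesses and at most $J$ disclosures.

*Potential.* Put $\Phi=\frac12\sum_\beta(|Z_\beta|-1)$. Initially $\Phi=N\ell(T-1)/2$. At termination $\Phi=0$, since the learner is always correct. A guess among $c$ possible values lowers $\Phi$ in conditional expectation by

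$$\frac1c\cdot\frac{c-1}{2}+\frac{c-1}{c}\cdot\frac12=\frac{c-1}{c},$$

which is the probability that the guess is wrong. There are at most $N\ell T$ guesses. Summing over them, the expected decrease caused by guesses equals the expected number of wrong guesses. A disclosure follows a wrong guess, so it lowers $\Phi$ by at most $(T-2)/2$. Hence

$$\frac{N\ell(T-1)}2\le\mathbb E[Y]+J+\frac{J(T-2)}2=\mathbb E[Y]+\frac{JT}2.$$

Some member of the family attains at least this average. ∎

### Proof of Corollary 7.2

(a) Every member of the family has $d\le D\le2N$. With $J\le\ell D/8\le\ell N/4$ and $T-1\ge T/2$, Theorem 7.1 gives at least $N\ell T/8\ge\ell DT/16$ OQs. Moreover, $T\ge o^{1/\ell}/2$.

(b) Put $\ell=1$, $u=\lceil3r/4\rceil$ and $\sigma=\max\{o,\lfloor r/4\rfloor\}$. Let $T$ be the largest power of two with $2T-1\le\sigma$. Then $T\ge4$ and $T>\sigma/4=\Omega(r+o)$.

If $\sigma=o$, give the learner the reference of Theorem 7.1. The relative rank is then at most $u\le r$. Otherwise, give it the empty reference. The relative rank is then less than $n\le u+2T-1\le r$. In both cases the learner uses at most $r$ EQs on the family.

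Since $N\ge3(k-1)r/4$ and $T-1\ge3T/4$, Theorem 7.1 gives at least

$$\frac{rT}{2}\left(\frac{9(k-1)}{16}-1\right)=\frac{(9k-25)\,rT}{32}\ge\frac{krT}{48}$$

OQs, where the last inequality uses $k\ge3$. ∎
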